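# The Price of Observing Only the Total Reward in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly divides a budget among $K$ resources whose random reward curves are unknown. For Lipschitz curves, Zuo and Joe-Wong gave the regret bound $O((KT)^{2/3}(\ln T)^{1/3})$ when every resource reports its reward, and asked what is achievable under other levels of feedback. We answer this question for resources that earn nothing when idle. With all rewards observed, the minimax regret is $\Theta(K^{1/3}T^{2/3})$. Observing one chosen reward per round costs only a further factor $(\ln K)^{1/3}$. Observing the sum is polynomially worse: the minimax regret is $\Theta((K\ln K)^{1/4}T^{3/4})$ for $K\ln K\le T\le K^{5-\delta}$, for any fixed $\delta>0$, and $\widetilde\Theta((KT)^{2/3})$ for $T\ge K^5$. For a discrete budget $Q\ge \max\{K,64\}$ and arbitrary bounded rewards, we show that the sum gives minimax regret $\widetilde\Theta(K\sqrt{QT})$.

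## 1 Introduction

Servers, wireless networks and advertising campaigns all divide a renewable budget among many recipients whose returns must be learned. Zuo and Joe-Wong [1] modeled this task without any parametric or concavity assumption. Their algorithms, CUCB-DRA for discrete budgets and CUCB-CRA for continuous ones, use the reward of every resource in every round. They left open whether these algorithms are optimal, and how the achievable regret depends on the feedback. The second question matters because an operator may see only total revenue, or may be able to inspect only a few recipients.

In this paper, we prove lower bounds for these feedback levels and give algorithms that meet them, up to constants or logarithms. The table lists the minimax rates when they are sublinear in $T$. In the continuous rows, the budget and the Lipschitz constant are 1, and idle resources earn nothing.

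| Budget | Feedback | Minimax regret |
|---|---|---|
| continuous | all $K$ rewards | $\Theta(K^{1/3}T^{2/3})$ |
| continuous | $m$ chosen rewards | $\Theta\big((K+\frac{K\ln K}{m})^{1/3}T^{2/3}\big)$ |
| continuous | total, $T\le K^{5-\delta}$ | $\Theta_\delta((K\ln K)^{1/4}T^{3/4})$ |
| continuous | total, $T\ge K^5$ | $\widetilde\Theta((KT)^{2/3})$ |
| discrete | total | $\widetilde\Theta(K\sqrt{QT})$ |

Our main result is the third row. The Lipschitz condition of [1] constrains each realized curve, so a small allocation has both a small reward and a small noise. In the total, however, the noise of one large allocation hides all the small ones. We construct instances in which the learner must choose between learning slowly through this noise and paying to switch off its most profitable resource. This choice forces both the exponent $3/4$ and the factor $\ln K$.

Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 treat discrete and continuous budgets, and Section 6 lists what remains open. All proofs are in the appendix.

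## 2 Related Work

The closest work is [1], which treats each pair of a resource and a level as a base arm of a combinatorial semi-bandit [2]. It contains no lower bounds. Other studies restrict the curves, for example to capped linear functions [3], concave functions with gradient feedback [4], linear means with allocation-dependent noise [5], or known or parametric success curves [6, 7]. Feedback limited to the total is studied in [8] for smooth, strongly concave objectives. For two resources with known concave curves, [6] separates this feedback from censored semi-bandit feedback, with regrets $\Omega(\sqrt T)$ and polylogarithmic respectively. For general curves one can apply linear bandit bounds [9, Ch. 22]. With discrete budgets these give $\widetilde O(K^{3/2}\sqrt{QT})$, which we improve by a factor $\sqrt K$.

Our lower bounds use hidden bumps as in [10] and parallel hidden arms as in [11]. The idea of a profitable, noisy coordinate that masks the others appears in the lower bound of Bubeck, Cohen and Li [12, Theorem 4] for linear bandits on $\ell_p$ balls. We combine it with bumps at many budget scales and obtain the exact rate. Our upper bounds use geometric rounding, as in knapsack approximation, and a horizon-dependent confidence radius in the spirit of MOSS [13]. They also use phased elimination [9], with a determinant exchange argument from optimal design [14]. Replacing a union bound over actions by a finer complexity measure was proposed in [15]; we do so by chaining over allocation sizes.

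## 3 Problem Formulation

### 3.1 Offline Setting

There are $K\ge2$ resources, a budget $Q$ and a set of levels $\mathcal A$. An allocation $\boldsymbol a\in\mathcal A^K$ is feasible if $\sum_k a_k\le Q$. Resource $k$ returns $f_k(a_k,X_k)$, where the variables $X_k\sim D_k$ are independent. An instance is a choice of all $f_k$ and $D_k$. We write
$$r(\boldsymbol a)=\sum_k\mathbb E f_k(a_k,X_k),\qquad \mathrm{opt}=\max_{\boldsymbol a\text{ feasible}} r(\boldsymbol a).$$

### 3.2 Online Setting

The learner knows the horizon $T\ge 2$ but not the instance. In round $t$ it picks a feasible $\boldsymbol a_t$, and fresh variables $X_{k,t}$ are drawn. We consider two kinds of feedback.

- **Total feedback.** The learner sees only $\sum_k f_k(a_{k,t},X_{k,t})$.
- **$m$ inspections.** Together with $\boldsymbol a_t$, the learner names at most $m$ resources, and sees only their individual rewards. The case $m=K$ is the semi-bandit feedback of [1].

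The regret is $T\cdot\mathrm{opt}-\mathbb E\sum_t r(\boldsymbol a_t)$, which corresponds to an exact oracle in [1]. The minimax regret is the infimum over randomized algorithms of the supremum over instances. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 4 Online Discrete Resource Allocation

Let $\mathcal A=\{0,1,\dots,Q\}$, and let the $f_k$ be arbitrary functions with values in $[0,1]$. We describe our algorithm for any finite set $\mathcal G\subset(0,Q]$ of positive levels, since Section 5 also uses it.

Let $\mathcal X$ be the set of feasible allocations with levels in $\mathcal G\cup\{0\}$. Identify an allocation with the indicator vector $x$ of its base arms $(k,a)\in[K]\times\mathcal G$. Then $r(x)=r(0)+\langle x,\theta\rangle$ for an unknown vector $\theta$.

Put $J=\lceil\log_2K\rceil$. *Band* $0$ is the interval $(0,2^{-J}Q]$, and band $j\in\{1,\dots,J\}$ is $(2^{j-1-J}Q,\,2^{j-J}Q]$. Let $d_j$ be the number of base arms in bands $0,\dots,j$, and define
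$$\ell_j=2^{J-j+1}\ln\big(2(d_J+1)T\big),\qquad \Gamma=\Big(\sum_{j=0}^J(d_j\ell_j)^{1/3}\Big)^3 .$$
Low bands contain few base arms, and high bands can be occupied by few resources at once. Algorithm 1 uses both facts by estimating the reward one band at a time.

> **Algorithm 1: Chained elimination**
>
> **Input:** levels $\mathcal G$, horizon $T$, noise level $\sigma$, reward range $R$.
>
> Start with $\mathcal Y=\mathcal X$. If $\mathcal Y$ ever has one element, play it until the end. For $\Delta=R/2,R/4,\dots$, run the following phase.
>
> 1. For $j=0,\dots,J+1$, group the elements of $\mathcal Y$ by their restriction to bands $\ge j$, and pick one representative per group. Let $\pi_j(x)$ be the representative of $x$.
> 2. For $j\le J$, let $v_j(x)=\pi_j(x)-\pi_{j+1}(x)$ and $V_j=\{v_j(x):x\in\mathcal Y\}$.
> 3. For each $V_j\ne\{0\}$, choose $n_j=2d_j+\lceil 8\sigma^2\Gamma^{2/3}(d_j\ell_j)^{1/3}/\Delta^2\rceil$ vectors from $V_j$, with repetition, maximizing $\det\sum vv^\top$ on the span of $V_j$.
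> 4. Measure each chosen vector by playing its two allocations and subtracting the totals. Let $\hat\theta_j$ be the least-squares estimate from these measurements, or $0$ if $V_j=\{0\}$.
> 5. Let $\hat r(x)=\sum_j\langle v_j(x),\hat\theta_j\rangle$. Keep those $x\in\mathcal Y$ with $\hat r(x)\ge\max_{\mathcal Y}\hat r-2\Delta$.

**Theorem 1.** *If $T\ge Q\ge\max\{K,64\}$, the minimax regret of the discrete problem with total feedback lies between*
$$cK\sqrt{QT}\qquad\text{and}\qquad CK\sqrt{QT\,(\ln K)^3\ln T}.$$

For these levels, Theorem 1 of [1] has leading term of order $Q\sqrt{KT\ln T}$ under semi-bandit feedback. Up to logarithms, the total alone therefore suffices to meet that guarantee, and to improve it when $Q\gg K$.

## 5 Online Continuous Resource Allocation

Now let $\mathcal A=[0,Q]$. We use two conditions.

**Condition 1 (Lipschitz curves).** $|f_k(a,x)-f_k(b,x)|\le L|a-b|$ for all $k,a,b,x$.

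**Condition 2 (No idle reward).** $f_k\ge0$ and $f_k(0,x)=0$ for all $k,x$.

Condition 1 is the assumption of [1]. Condition 2 holds for the example given there, $\max\{a-X,0\}$ with a requirement $X\ge0$. Under both conditions, rescaling shows that the minimax regret is proportional to $LQ$. We therefore set $L=Q=1$, so that $0\le f_k(a,x)\le a$. Let $\mathfrak R_m$ and $\mathfrak R_{\rm tot}$ be the minimax regrets of this class with $m$ inspections and with total feedback.

We replace the uniform grid of CUCB-CRA by a geometric one. Cut each band into $N$ equal intervals, and let $\mathcal G_N$ be the set of their right endpoints. Rounding $a_k$ down to $\mathcal G_N\cup\{0\}$ moves it by at most $(a_k+1/K)/N$. Hence
$$\mathrm{opt}-\max_{\mathcal X}r\le\frac2N,\qquad |\mathcal G_N|=N(J+1),\qquad \sum_{a\in\mathcal G_N}a\le2N. \tag{1}$$

> **Algorithm 2: Optimistic allocation with $m$ inspections**
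>
> **Input:** resolution $N$. In each round, do the following.
>
> 1. If base arm $(k,a)\in[K]\times\mathcal G_N$ has been inspected $s\ge1$ times, let $U_{k,a}$ be the average of its observed values of $f_k/a$, plus $N^{1/2}s^{-3/4}$. If $s=0$, let $U_{k,a}=1$.
> 2. Play an allocation $\boldsymbol a\in\mathcal X$ maximizing $\sum_{k:a_k>0}a_kU_{k,a_k}$.
> 3. Lay half-open intervals of lengths $q_k=\min\{1,ma_k\}$ end to end in $[0,m)$. Draw $u$ uniformly from $[0,1)$, and inspect the resources whose intervals meet $u+\mathbb Z$.

Step 3 inspects at most $m$ resources and includes resource $k$ with probability $q_k$. All levels are multiples of $2^{-J}/N$, so dynamic programming solves Step 2 in time polynomial in $K$ and $N$.

**Theorem 2.** *Let $1\le m\le K$ and $\kappa_m=K(1+\frac{\ln K}{m})$. Then*
$$\mathfrak R_m=\Theta\big(\min\{T,\ \kappa_m^{1/3}T^{2/3}\}\big).$$

With $m=K$, this improves the bound stated in Theorem 2 of [1] by a factor $(K\ln T)^{1/3}$. It also shows that order $\ln K$ inspections per round are necessary and sufficient for the semi-bandit rate. The gain in $K$ requires Condition 2, as the next result shows.

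**Proposition 1.** *If Condition 2 is replaced by $0\le f_k\le1$, the minimax regret with semi-bandit feedback is at least $c\min\{T,(KT)^{2/3}\}$.*

We now state the main result.

**Theorem 3.** *Under total feedback:*

1. *For all $K,T\ge2$,*
$$c\min\{T,\,K^{1/4}T^{3/4},\,(KT)^{2/3}\}\ \le\ \mathfrak R_{\rm tot}\ \le\ C\min\{T,\,(K\ln K)^{1/4}T^{3/4},\,(KT)^{2/3}(\ln T)^{1/3}\}.$$
2. *For each $\delta\in(0,1]$ and all $T\le K^{5-\delta}$, with constants depending only on $\delta$,*
$$\mathfrak R_{\rm tot}=\Theta_\delta\big(\min\{T,\ (K\ln K)^{1/4}T^{3/4}\}\big).$$

*The lower bounds hold even if every realized reward curve is strictly increasing.*

Informally, the exponent arises as follows. One resource plainly deserves a constant share of the budget. The others hide bumps of relative height $\epsilon$, with about $K/\epsilon$ candidate locations at each budget scale. Searching one scale takes about $K/\epsilon^3$ rounds if the large resource is switched off, and each such round has constant regret. Balancing $K/\epsilon^3$ against $\epsilon T$ gives $K^{1/4}T^{3/4}$. Leaving the large resource on is cheaper only at scales above $\epsilon$. Every dyadic scale between $1/K$ and $\epsilon$ must therefore be paid for, which gives the logarithm.

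## 6 Conclusion and Future Work

For continuous budgets, one well-chosen reward is polynomially more useful than the sum of all rewards. Up to logarithms, the ratio of the two minimax regrets grows as $(T/K)^{1/12}$ and levels off at $K^{1/3}$ when $T$ reaches $K^5$.

Two logarithmic gaps remain: the one in Theorem 1, and a factor of at most $O((\ln T)^{1/3})$ in Theorem 3 outside the range of part 2. The algorithms behind our constant-factor results run in polynomial time, but Algorithm 1 enumerates allocations. An efficient version of it would be useful.

# Appendix

## A Tools for the Lower Bounds

Let $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance, and call $1-h^2$ the affinity. We use three standard facts: $h^2$ does not increase under measurable maps, it is subadditive over product measures, and total variation distance is at most $\sqrt{2h^2}$.

Let $Z_1,\dots,Z_K$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. They have mean zero.

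**Lemma 1.** *For $v\ne0$ and $b\in\mathbb R$, the laws of $\langle v,Z\rangle$ and $\langle v,Z\rangle+b$ satisfy $h^2\le2b^2/\|v\|_2^2$.*

*Proof.* The square root $g$ of the density is absolutely continuous on $\mathbb R$, and $\|g'\|_2^2=\pi^2/4$. Shifting one $Z_k$ by $u$ thus gives $h^2=\frac12\|g-g(\cdot-u)\|_2^2\le\pi^2u^2/8\le2u^2$. Shift $Z$ by the vector $bv/\|v\|_2^2$, use subadditivity, and apply the map $\langle v,\cdot\rangle$. ∎

A *decision* is an allocation, together with the inspected set if there is one.

**Lemma 2.** *Run one algorithm on two instances, with expectations $\mathbb E$ and $\mathbb E'$. Suppose that under each decision the two feedback laws satisfy $h^2\le w(\text{decision})$. Let $W$ be the sum of $w$ over the $T$ rounds. For every $[0,1]$-valued function $G$ of the history and every $\gamma\in(0,1)$,*
$$\mathbb E'G\le\mathbb EG+\mathbb EW/\gamma+\sqrt{2\gamma}.$$

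*Proof.* Condition on the random seed of the algorithm. Halt just before observing the first round whose decision takes the running sum of $w$ above $\gamma$.

We claim that, from any history with running sum $u\le\gamma$, the laws of the remaining observations have affinity at least $1-(\gamma-u)$. The affinity is 1 if no observation remains. Otherwise, backward induction bounds it below by $(1-w)(1-(\gamma-u-w))\ge1-(\gamma-u)$. Taking $u=0$, the halted histories are within total variation distance $\sqrt{2\gamma}$.

Let $G^*=1$ if $W>\gamma$, and $G^*=G$ otherwise. This is a function of the halted history, so
$$\mathbb E'G\le\mathbb E'G^*\le\mathbb EG^*+\sqrt{2\gamma}\le\mathbb EG+\Pr(W>\gamma)+\sqrt{2\gamma}.$$
Apply Markov's inequality and average over the seed. ∎

All our hard families have the following form. Fix $n\le K$ and $M\ge64$ disjoint sets of levels $\mathcal C_1,\dots,\mathcal C_M$, called *cells*. Instances are indexed by $I\in\{0,\dots,M\}^n$. Under the prior, the $I_k$ are independent, every value has positive probability, and $\Pr(I_k=0)\ge1/2$.

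Let $w_{k,i}$ be a function of the decision that bounds $h^2$ between the feedback laws for $I_k=0$ and $I_k=i$, whatever the other coordinates of $I$ are. Let $W_{k,i}$ be its sum over the rounds, and let $G_{k,i}$ be the fraction of rounds with $a_{k,t}\in\mathcal C_i$. With expectations that include the prior, put
$$\mathcal W=\sum_{k\le n}\sum_{i=1}^M\mathbb EW_{k,i},\qquad \bar G=\frac1{nM}\sum_{k\le n}\sum_{i=1}^M\mathbb E[G_{k,i}\mid I_k=i].$$
The *Bayes regret* is the regret averaged over the prior. It is at most the worst-case regret.

**Lemma 3.** *If $\mathcal W\le2^{-15}nM$, then $\bar G\le1/8$.*

*Proof.* Apply Lemma 2 with $\gamma=2^{-9}$ and average over the other coordinates of $I$. Since $\Pr(I_k=0)\ge1/2$,
$$\mathbb E[G_{k,i}\mid I_k=i]\le\mathbb E[G_{k,i}+2^9W_{k,i}\mid I_k=0]+\tfrac1{16}\le2\,\mathbb E[G_{k,i}+2^9W_{k,i}]+\tfrac1{16}.$$
The cells are disjoint, so $\sum_iG_{k,i}\le1$. Hence $\bar G\le2/M+2^{-5}+1/16\le1/8$. ∎

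## B Proof of Theorem 1

**Lemma 4.** *Suppose $0\le r\le R$ and the centered total reward of every allocation is $\sigma$-sub-Gaussian. The regret of Algorithm 1 against the best element of $\mathcal X$ is at most $C(\sigma\sqrt{\Gamma T}+R\sum_jd_j)$.*

*Proof.* Fix a phase and condition on the past. We have $\pi_0(x)=x$, and $\pi_{J+1}(x)$ is one fixed element $x^0$. Thus $x-x^0=\sum_jv_j(x)$.

The vector $v_j(x)$ vanishes on bands above $j$, so $V_j$ spans at most $d_j$ dimensions. It depends only on the restriction of $x$ to bands $\ge j$. By feasibility for $j\ge1$, and by $K\le2^J$ for $j=0$, this restriction has at most $2^{J-j+1}$ ones. Therefore $|V_j|\le(d_J+1)^{2^{J-j+1}}$.

Suppose $V_j\neq\{0\}$. Work in its span, let $A$ be the matrix chosen in Step 3, and take $v\in V_j$. Add $v$ to the chosen list and put $A'=A+vv^\top$. The values $u^\top A'^{-1}u$ over the $n_j+1$ listed vectors sum to at most $d_j$. Deleting $u$ multiplies the determinant by $1-u^\top A'^{-1}u$. By maximality of $\det A$, the vector $v$ has the smallest value, which is at most $d_j/(n_j+1)$. The Sherman–Morrison formula gives
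$$v^\top A^{-1}v\le\frac{d_j}{n_j+1-d_j}\le\frac{2d_j}{n_j}.$$
Each measurement has variance proxy $2\sigma^2$. So $\langle v,\hat\theta_j-\theta\rangle$ is centered and sub-Gaussian with variance proxy $4\sigma^2d_j/n_j$.

Let $\Delta_j=\Delta(d_j\ell_j/\Gamma)^{1/3}$, so that $\sum_j\Delta_j=\Delta$. By the choice of $n_j$, this error exceeds $\Delta_j$ in absolute value with probability at most $2e^{-\ell_j}$. The union over all $j$ and $v\in V_j$ has probability at most $\sum_j2(2T)^{-2^{J-j+1}}\le T^{-2}$. Outside this event,
$$|\hat r(x)-(r(x)-r(x^0))|\le\Delta\quad\text{for all }x\in\mathcal Y.$$

There are at most $T$ phases, so failures add at most $R$ to the regret. Without a failure, a best element always survives, and all survivors of a phase have gap at most $4\Delta$. Allocations played during a phase therefore have gap at most $8\Delta$. A phase lasts at most $6\sum_jd_j+16\sigma^2\Gamma/\Delta^2$ rounds.

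Put $\eta=\sigma\sqrt{\Gamma/T}$. The phases with $\Delta\le\eta$ cost at most $8\eta T$. By summing geometric series, the others cost at most $48R\sum_jd_j+256\sigma^2\Gamma/\eta$. ∎

**Upper bound.** Let $H=\sqrt{QT}/K\ge1$, and let $\mathcal G$ consist of the integers in $[1,\min\{Q,H\}]$. An optimal allocation has at most $Q/H$ levels above $H$. Setting them to zero costs at most $TQ/H=K\sqrt{QT}$ over the horizon.

We have $d_j\le\min\{KQ2^{j-J},\sqrt{QT}\}$. Hence $\Gamma\le C(J+1)^3KQ\ln T$ and $\sum_jd_j\le(J+1)\sqrt{QT}$. Independence and Hoeffding's lemma give $\sigma=\sqrt K/2$. Lemma 4 with $R=K$ yields the bound.

**Lower bound.** Let $M=\max\{64,\lceil Q/K\rceil\}$ and $n=\lfloor Q/M\rfloor$. Then $Q/2\le nM\le Q$ and $K/128\le n\le K$. Take $\mathcal C_i=\{i\}$ and $\Pr(I_k=i)=1/(2M)$ for $i\ge1$. Put $\epsilon=2^{-10}\sqrt{nM/T}\le2^{-10}$.

Resources $k>n$ and resources at level 0 return zero. For $k\le n$ and $a\ge1$, let
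$$f_k(a,Z_k)=\tfrac12+\tfrac14Z_k+\epsilon\,\mathbf 1\{a=I_k\}.$$
By Lemma 1, we may take $w_{k,i}=32\epsilon^2/|\{l\le n:a_l\ge1\}|$ when $a_k=i$, and zero otherwise. Thus $\mathcal W\le32\epsilon^2T=2^{-15}nM$.

Giving each $k\le n$ the level $\max\{I_k,1\}$ is feasible and maximizes every mean reward. By Lemma 3, the Bayes regret is at least $\frac12T\epsilon n(1-\bar G)\ge cK\sqrt{QT}$. ∎

## C Hard Instances for Continuous Budgets

Let $n=K-1$, and let $N\ge64$ be an integer. The *scales* are the numbers $2^{-j}/8$ for integers $0\le j\le\log_2n$. There are at least $\log_2K$ scales, and the smallest satisfies $1/(8n)\le s_{\min}<1/(4n)$.

Fix a nonempty set $\mathcal S$ of scales. For each $s\in\mathcal S$, cut $(s,2s]$ into $N$ equal half-open cells, so that $M=N|\mathcal S|$. Let $s_i$ be the scale of cell $i$, and define the bump
$$b_i(a)=\tfrac18\operatorname{dist}(a,\mathbb R\setminus\mathcal C_i).$$
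Its peak is $s_i/(16N)$, and $b_i(a)\le a/(16N)$. Put $b_0=0$ and $s_0=0$. Instance $I$ has the curves
$$f_k(a,Z_k)=a\Big(\frac12+\frac{Z_k}8\Big)+\begin{cases}b_{I_k}(a),&k\le n,\\[2pt] \frac14\min\{a,\frac14\},&k=K.\end{cases}\tag{2}$$
They vanish at zero and have slopes in $[1/4,7/8]$. So they are strictly increasing and satisfy Conditions 1 and 2. The prior is $\Pr(I_k=i)=1/(16nMs_i)$ for $i\ge1$. Each of these probabilities is at most $1/(2M)$, so $\Pr(I_k=0)\ge1/2$.

**Lemma 5.** *For this family, $\mathcal W\le2^{-15}nN|\mathcal S|$ implies that the Bayes regret exceeds $T/(512N)$.*

*Proof.* Let $V=\sum_ks_{I_k}$, so that $\mathbb EV=1/16$. Giving the whole budget to resource $K$ earns $9/16$. If $V\le3/8$, all peaks together need budget at most $2V\le3/4$. Serving them and giving the rest to resource $K$ earns $9/16+V/(16N)$.

Since $s_{I_k}\le1/8$, independence and Markov's inequality give
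$$\mathbb E[V\mathbf 1\{V\le\tfrac38\}]\ge\sum_k\mathbb E[s_{I_k}]\Pr(V-s_{I_k}\le\tfrac14)\ge\tfrac1{16}\cdot\tfrac34.$$
Thus $\mathbb E\,\mathrm{opt}\ge\frac9{16}+\frac{3/4}{256N}$.

On the other hand, $r(\boldsymbol a)\le\frac9{16}+\sum_{k\le n}b_{I_k}(a_k)$. The learner's expected reward per round is therefore at most
$$\frac9{16}+\sum_{k,i}\Pr(I_k=i)\frac{s_i}{16N}\,\mathbb E[G_{k,i}\mid I_k=i]=\frac9{16}+\frac{\bar G}{256N}.$$
Lemma 3 gives $3/4-\bar G>1/2$. ∎

## D Proofs of Theorem 2 and Proposition 1

**Lemma 6.** *Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $\nu$, and let $N\ge1$ be an integer. Put $U_0=1$ and $U_s=\frac1s\sum_{u\le s}Y_u+N^{1/2}s^{-3/4}$. Then*
$$\mathbb E\sup_{s\ge0}(\nu-U_s)_+\le C/N,\qquad \mathbb E\sum_{s\ge0}(U_s-\nu-2/N)_+\le CN.$$

*Proof.* Let $S_s=\sum_{u\le s}(Y_u-\nu)$, so that $\mathbb ES_s^4\le3s^2$. If $\xi\ge0$ satisfies $\mathbb E\xi^4\le Cs^{-2}$ and $\beta>0$, then $(\xi-\beta)_+\le\min\{\xi,\xi^4/\beta^3\}$ gives
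$$\mathbb E(\xi-\beta)_+\le C\min\{s^{-1/2},\,s^{-2}\beta^{-3}\}.\tag{3}$$

For the first claim, let $s$ be a power of two. Doob's $L^4$ inequality lets us apply (3) to $\xi=\max_{s\le u<2s}|S_u|/u$ with $\beta=N^{1/2}(2s)^{-3/4}$. The indices in $[s,2s)$ thus contribute at most $C\min\{s^{-1/2},N^{-3/2}s^{1/4}\}$. Splitting the sum over $s$ at $N^2$ gives $C/N$.

For the second claim, the term $s=0$ is at most 1. Every other term is at most
$$(N^{1/2}s^{-3/4}-1/N)_++(|S_s|/s-1/N)_+.$$
The first part vanishes for $s\ge N^2$ and sums to at most $4N$. By (3), the second has expectation at most $C\min\{s^{-1/2},N^3s^{-2}\}$, which sums to at most $CN$. ∎

**Upper bound of Theorem 2.** Let $\nu_{k,a}=\mathbb Ef_k(a,X_k)/a$. We may generate the normalized observations of each base arm in advance, as an i.i.d. sequence in $[0,1]$.

Let $\boldsymbol a^*$ be best in $\mathcal X$. Using the indices at the start of round $t$, put $e_{k,t}=(U_{k,a_{k,t}}-\nu_{k,a_{k,t}}-2/N)_+$. Omitting resources at level zero from the sums, Step 2 gives
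$$r(\boldsymbol a^*)-r(\boldsymbol a_t)\le\sum_ka_k^*(\nu_{k,a^*_k}-U_{k,a^*_k})_++\frac2N+\sum_ka_{k,t}e_{k,t}.$$
By Lemma 6, the first sum has expectation at most $C/N$.

For the last sum, note that $a\le(a+1/m)\min\{1,ma\}$. Since $a_{k,t}$ and $e_{k,t}$ are fixed before the inspected set is drawn,
$$\mathbb E[a_{k,t}e_{k,t}]\le\mathbb E\big[(a_{k,t}+1/m)\,e_{k,t}\,\mathbf 1\{k\text{ is inspected in round }t\}\big].$$
Each inspection advances the counter of its base arm, so each counter value is charged at most once. By Lemma 6 and (1), the sum over $k$ and $t$ is at most
$$CN\cdot K\sum_{a\in\mathcal G_N}(a+1/m)\le C\kappa_mN^2.$$
Including the rounding error in (1), the regret is at most $C(T/N+\kappa_mN^2)$. For $T\ge\kappa_m$, choose $N=\lceil(T/\kappa_m)^{1/3}\rceil$. For smaller $T$, use the trivial bound $T$.

**Lower bound of Theorem 2.** Use the family (2). By Lemma 1, we may take
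$$w_{k,i}=\frac1{2N^2}\,\mathbf 1\{a_k\in\mathcal C_i,\ k\text{ is inspected}\}.$$
If $\mathcal S=\{1/8\}$, at most 8 resources lie in cells in any round, so $\mathcal W\le4T/N^2$. Lemma 5 then applies once $N^3\ge CT/K$.

If $\mathcal S$ contains all scales, then $\mathcal W\le mT/(2N^2)$ and $|\mathcal S|\ge\ln K$. Lemma 5 then applies once $N^3\ge CmT/(K\ln K)$.

For a large enough $C$, one of these choices works with $N=\max\{64,\lceil C(T/\kappa_m)^{1/3}\rceil\}$. The bound $T/(512N)$ proves the claim. ∎

**Proof of Proposition 1.** In (2), replace $a(\frac12+\frac{Z_k}8)$ by $\frac a2+\frac{1+Z_k}8$. The curves remain 1-Lipschitz with values in $[0,1]$. The function $r$ changes by a constant, so Lemma 5 still holds.

Take $\mathcal S=\{s_{\min}\}$. Lemma 1 allows $w_{k,i}=\frac{s_{\min}^2}{2N^2}\mathbf 1\{a_k\in\mathcal C_i\}$, so $\mathcal W\le T/(32nN^2)$. Apply Lemma 5 with $N=\max\{64,\lceil C(T/K^2)^{1/3}\rceil\}$. ∎

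## E Proof of Theorem 3

**Lemma 7.** *There is a universal $c_0>0$ such that $\mathfrak R_{\rm tot}\ge T/(512N)$ for every integer $N\ge64$ with*
$$T\le c_0\,KN^3\min\{N,K\}\ln(2+K/N).\tag{4}$$

*Proof.* Use the family (2), where $\mathcal S$ consists of all scales up to $\bar s=\frac14\max\{1/N,1/n\}$. This set contains $2^ls_{\min}$ for every integer $l\ge0$ with $2^l\le\max\{n/N,1\}$. Hence $|\mathcal S|\ge c\ln(2+K/N)$.

The noise in the total is $\langle\boldsymbol a/8,Z\rangle$. Changing $I_k$ from $0$ to $i$ shifts the total by $b_i(a_k)\le a_k/(16N)$. By Lemma 1, we may take
$$w_{k,i}=\frac{a_k^2}{2N^2\|\boldsymbol a\|_2^2}\ \text{ if }a_k\in\mathcal C_i,\qquad w_{k,i}=0\ \text{ otherwise}.\tag{5}$$

Suppose that some algorithm has Bayes regret at most $T/(512N)$. Call a round *quiet* if $a_K<1/8$. In every instance, a quiet round has
$$r(\boldsymbol a)\le\frac12+\frac1{32}+\frac1{16N}\le\frac9{16}-\frac1{64}\le\mathrm{opt}-\frac1{64}.$$
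The expected number of quiet rounds is therefore at most $T/(8N)$. In each of them, (5) gives $\sum_{k,i}w_{k,i}\le1/(2N^2)$.

In every other round, $\|\boldsymbol a\|_2^2\ge1/64$. The levels that lie in cells are each at most $2\bar s$ and sum to at most 1, so their squares sum to at most $2\bar s$. Thus $\sum_{k,i}w_{k,i}\le64\bar s/N^2$. Combining the two kinds of rounds,
$$\mathcal W\le\frac T{N^2}\Big(\frac1{16N}+64\bar s\Big)\le\frac{CT}{N^2\min\{N,K\}}.$$
If $c_0$ is small enough, (4) makes this at most $2^{-15}nN|\mathcal S|$. Lemma 5 then contradicts the assumed bound on the Bayes regret. ∎

**Lower bounds.** For part 1, take
$$N=\big\lceil C\max\{1,(T/K)^{1/4},(T/K^2)^{1/3}\}\big\rceil$$
with $C\ge64$ large enough. Then (4) holds, and Lemma 7 gives the claim.

For part 2, choose $C_\delta\ge64$ with $c_0C_\delta^4\delta\ge8$, and take
$$N=\big\lceil C_\delta\max\{1,(T/(K\ln K))^{1/4}\}\big\rceil.$$
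Since $T\le K^{5-\delta}$, we have $N\le K^{1-\delta/8}$ once $K$ exceeds a constant $K_\delta$. The right side of (4) is then at least $c_0KN^4(\delta/8)\ln K\ge T$, so Lemma 7 applies. If $K\le K_\delta$, both $K$ and $T$ are bounded in terms of $\delta$, and part 1 suffices.

**Upper bounds.** The bound $T$ is trivial.

For the second bound we may assume $T\ge\kappa_1=K(1+\ln K)$. Put $\tau=\lceil\kappa_1^{1/4}T^{3/4}\rceil$, which lies in $[\kappa_1,T]$. Simulate Algorithm 2 with $m=1$ and horizon $\tau$. When it proposes $\boldsymbol a_t$ and inspects resource $k$, actually give $a_{k,t}$ to resource $k$ and zero to the others. By Condition 2, the total is exactly the requested observation. If it inspects nothing, play zero.

After $\tau$ rounds, choose one of the $\tau$ proposals uniformly at random and play it until the end. By the upper bound in Appendix D, its expected gap is at most $C(\kappa_1/\tau)^{1/3}$. The regret is thus at most
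$$\tau+CT(\kappa_1/\tau)^{1/3}\le C(K\ln K)^{1/4}T^{3/4}.$$
This also gives the upper bound in part 2.

For the third bound we may assume $T\ge K^2\ln T$, since otherwise it exceeds $T$. Run Algorithm 1 on $\mathcal G_N$ with $N=\lceil(T/(K^2\ln T))^{1/3}\rceil$. The total lies in $[0,1]$, so we can take $R=1$ and $\sigma=1/2$. Here $d_j=KN(j+1)$ and $\ell_j\le CK2^{-j}\ln T$. Since $\sum_{j\ge0}((j+1)2^{-j})^{1/3}$ converges, $\Gamma\le CK^2N\ln T$. Also $\sum_jd_j\le KN(J+1)^2\le CK^2N$. By Lemma 4 and (1), the regret is at most
$$C\big(T/N+K\sqrt{NT\ln T}+K^2N\big)\le C(KT)^{2/3}(\ln T)^{1/3}.\qquad∎$$
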